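\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent\emph{Proof}: }{\hfill$\square$\par\medskip}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\K}{\mathbf{K}}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Short Proofs of Convergence and Fixed-$\delta$ Optimality\\
for Discrete-Time Accelerated Block SOR Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short proofs of Yang's convergence and optimality theorems
for the discrete-time accelerated block successive overrelaxation (DABSOR)
method on a finite time interval. The convergence theorem is proved as
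stated. The optimality theorem is proved, without its three auxiliary
assumptions, in the setting in which it was derived: a Rayleigh-quotient
parameter $\delta$ is held fixed. This setting gives the true spectral
radius when the velocity block is a multiple of the identity. As a statement
about the true spectral radius for a general velocity block, the optimality
theorem is false. For that case we determine the optimal worst-case factor
over all matrices with prescribed extreme eigenvalues, assuming a positive
time-stepping shift.

\bigskip
\noindent{\bf AMS(MOS) Subject Classifications:} 65F10, 65L80, 65N22.
\end{abstract}

\section{Introduction}

Spatial discretization of the time-dependent Stokes equations
\[
\partial_t\vec u-\nu\nabla^2\vec u+\nabla p=0,\qquad \nabla\cdot\vec u=0
\]
produces differential-algebraic equations
\begin{equation}\label{dae}
\mathcal B\dot z+\mathcal Az=b,\qquad
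\mathcal B=\begin{pmatrix}I&0\\0&0\end{pmatrix},\quad
\mathcal A=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix},
\end{equation}
in which $A\in\mathbb R^{r\times r}$ is symmetric positive definite and
$B\in\mathbb R^{r\times l}$ has rank $l$.

Bai and Yang \cite{BY} turned the generalized SOR method of Bai, Parlett and
Wang \cite{BPW} into a continuous-time waveform relaxation method for
\eqref{dae}. Its discrete-time version, the {\bf DABSOR} method, is due to
Yang \cite{Y}, who gave a convergence domain \cite[Theorem 5.1]{Y} and, as
the main result, formulae for the convergence factor and the optimal
parameters \cite[Theorem 5.2]{Y}. The derivation of the latter, the only one
we know, differentiates three root functions in two variables, separates
$\delta>1$ from $\delta\le1$, and makes three auxiliary assumptions.

The meaning of that theorem needs care. Its formulae contain one number
$\delta$, which the derivation holds fixed, although $\delta$ is defined
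through an eigenvector. We prove the theorem for fixed $\delta$, including
its piecewise formulae. We do not prove it for the true spectral radius with
arbitrary $A$, because in that sense it is false (Example~\ref{ex}).

Our proof changes parameters so that $\delta$ disappears from the
characteristic quadratic. The optimum then follows from the triangle
inequality, and one identity orders the break points of the piecewise
formulae. No derivatives, case distinctions on $\delta$ or auxiliary
assumptions are needed.

The resulting quadratic is that of Polyak's heavy-ball method \cite{P}, and
we borrow ideas from its analysis. Bounding the zeros through the value of
the polynomial at $1$ is the device of Arjevani, Shalev-Shwartz and Shamir
\cite{ASS}. The three regimes of the heavy-ball rate are recorded in
\cite[Proposition 2.1]{GTD}, and the classical root test in
Lemma~\ref{root} is applied to momentum methods in \cite{MRJ}. The
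reduction to one time level is standard \cite{JV}, and the Rayleigh quotients
are those of \cite{Y}. Everything we use is proved below.

Section 2 reduces the iteration to scalar quadratics. Section 3 proves the
two theorems. Section 4, on which those proofs do not depend, contains the
counterexample and a replacement theorem for general $A$. Section 5
concludes.

\section{Spectral Properties of the DABSOR Iteration}

Take a symmetric positive definite $Q\in\mathbb R^{l\times l}$ and nonzero
reals $\omega,\tau$, and put
\[
M=\begin{pmatrix}\frac1\omega A&0\\-B^T&\frac1\tau Q\end{pmatrix},\qquad
N=M-\mathcal A=
\begin{pmatrix}(\frac1\omega-1)A&-B\\0&\frac1\tau Q\end{pmatrix}.
\]
For an $m$-step formula with coefficients $\alpha_j,\beta_j$, where
$\beta_m\ne0$, the DABSOR method on $L<\infty$ time levels is
\[
\sum_{j=0}^m\Bigl(\frac{\alpha_j}{\triangle t}\mathcal B+\beta_jM\Bigr)
z^{(k)}_{n+j}
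=\sum_{j=0}^m\beta_j\bigl(Nz^{(k-1)}_{n+j}+b_{n+j}\bigr),
\qquad 0\le n<L,
\]
with $z_0,\dots,z_{m-1}$ prescribed. Define the shift
$\sigma=\alpha_m/(\beta_m\triangle t)$. The method is well defined when
$A+\omega\sigma I$ is nonsingular. Its iteration matrix is block lower
triangular in time, with every diagonal block equal to
\[
\K(\sigma)=(\sigma\mathcal B+M)^{-1}N .
\]
Its convergence factor is therefore $\rho(\K(\sigma))$.

Let $\eta_{\min},\eta_{\max}$ be the extreme eigenvalues of $A$, and
$\mu_{\min},\mu_{\max}$ those of $(B^TB)^{-1}Q$. As in \cite{Y}, let
$[\delta_{\min},\delta_{\max}]$ be the range of $\sigma/a$ for
$a\in[\eta_{\min},\eta_{\max}]$, and set
\[
\gamma_{\min}=\frac1{\eta_{\max}\mu_{\max}},\qquad
\gamma_{\max}=\frac1{\eta_{\min}\mu_{\min}}.
\]
For a given $\delta$, our change of parameters and our quadratic are
\begin{equation}\label{quad}
\psi=\frac{1-\omega}{1+\omega\delta},\qquad
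h=\frac{\tau\omega}{1+\omega\delta},\qquad
p_\gamma(\lambda)=(\lambda-1)(\lambda-\psi)+h\gamma\lambda .
\end{equation}
Note that
\begin{equation}\label{inv}
\frac{1-\psi}h=\frac{1+\delta}\tau,\qquad
\frac{1+\psi}h=\frac{2/\omega+\delta-1}\tau .
\end{equation}

\begin{lemma}\label{eig}
Let $A+\omega\sigma I$ be positive or negative definite.
\begin{enumerate}
\item[\rm(a)] Each eigenvalue of $\K(\sigma)$ equals $\psi$ or is a zero of
$p_\gamma$, for some $\delta\in[\delta_{\min},\delta_{\max}]$ and
$\gamma\in(0,\gamma_{\max}]$ depending on the eigenvalue.
\item[\rm(b)] If $A=\eta I$ and $\delta=\sigma/\eta$, the eigenvalues are
exactly the zeros of $p_\gamma$ for $\gamma\in\spec(Q^{-1}B^TB)/\eta$,
together with $\psi$ when $r>l$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $T=\lambda(\sigma I+\frac1\omega A)-(\frac1\omega-1)A$, the eigenvalue
equations read
\begin{equation}\label{sys}
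Tx+By=0,\qquad(\lambda-1)Qy=\lambda\tau B^Tx .
\end{equation}
Since $B$ is injective, $x\ne0$. Normalize $x^*x=1$ and put
\[
a=x^*Ax\in[\eta_{\min},\eta_{\max}],\quad
c=x^*BQ^{-1}B^Tx\in[0,1/\mu_{\min}],\quad
\delta=\sigma/a,\quad\gamma=c/a .
\]
Then $x^*Tx=(\sigma+a/\omega)(\lambda-\psi)$, where $\sigma+a/\omega\ne0$.
Multiplying the first equation by $(\lambda-1)x^*$ and using the second gives
\begin{equation}\label{ray}
0=(\lambda-1)\,x^*Tx+\tau c\lambda=(\sigma+a/\omega)\,p_\gamma(\lambda).
\end{equation}
If $\gamma=0$, then $B^Tx=0$, so $x^*Tx=0$ and $\lambda=\psi$. This proves
(a). In (b), $T$ is a scalar matrix. By a Schur complement, the determinant
of \eqref{sys} is a nonzero constant times
$(\lambda-\psi)^{r-l}\prod_\gamma p_\gamma(\lambda)$.
\end{proof}

\begin{lemma}\label{root}
Let $p$ be a real monic quadratic and $R>0$. Both zeros satisfy
$|\lambda|\le R$ if and only if $p(0)\le R^2$ and $p(\pm R)\ge0$. The same
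holds with all these inequalities strict.
\end{lemma}

\begin{proof}
Necessity follows by factoring $p$. Conversely, nonreal zeros have modulus
$\sqrt{p(0)}$. If a real zero exceeds $R$, then $p(R)\ge0$ forces the other
to be at least $R$, so $p(0)>R^2$. Zeros below $-R$ and the strict version
are treated in the same way.
\end{proof}

\section{Convergence and Optimality of the DABSOR Method}

\subsection{Convergence Domain}

\begin{theorem}[{\cite[Theorem 5.1]{Y}}]\label{conv}
On a finite time interval, the DABSOR method is well defined and convergent
in each of the following cases:
\begin{enumerate}
\item[\rm(a)] $\sigma\ge0$, \ $0<\omega<2$, \
$0<\tau<\frac2{\gamma_{\max}}
\bigl(\frac2\omega+\frac\sigma{\eta_{\max}}-1\bigr)$;
\item[\rm(b)] $-\eta_{\min}<\sigma<0$, \
$0<\omega<\frac{2\eta_{\min}}{\eta_{\min}-\sigma}$, \
$0<\tau<\frac2{\gamma_{\max}}
\bigl(\frac2\omega+\frac\sigma{\eta_{\min}}-1\bigr)$;
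\item[\rm(c)] $\sigma<-\eta_{\max}$, \
$\frac{2\eta_{\max}}{\eta_{\max}-\sigma}<\omega<2$, \
$\frac2{\gamma_{\max}}
\bigl(\frac2\omega+\frac\sigma{\eta_{\max}}-1\bigr)<\tau<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The bound on $\tau$ involves $\delta_{\min}$ when $\tau>0$ and
$\delta_{\max}$ when $\tau<0$. Hence, in all three cases,
\[
\frac{1+\delta}\tau>0,\qquad
\frac{2/\omega+\delta-1}\tau>\frac{\gamma_{\max}}2
\qquad\text{for all }\delta\in[\delta_{\min},\delta_{\max}].
\]
Adding gives $(1+\omega\delta)/(\omega\tau)>0$, so $A+\omega\sigma I$ is
definite and $h>0$. By \eqref{inv}, $|\psi|<1$, and for
$0<\gamma\le\gamma_{\max}$,
\[
p_\gamma(0)=\psi<1,\qquad p_\gamma(1)=h\gamma>0,\qquad
p_\gamma(-1)=2(1+\psi)-h\gamma>0 .
\]
Lemmas \ref{eig}(a) and \ref{root} give $\rho(\K(\sigma))<1$.
\end{proof}

\subsection{Optimal Parameters and Convergence Factor for Fixed $\delta$}

For the rest of the paper, $\sigma>0$, $0<\omega<2$ and $\tau>0$. Fix
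$\delta>0$ and define
\[
\rho_\delta(\omega,\tau)=\max\bigl\{|\lambda|:\ \lambda=\psi,\text{ or }
p_\gamma(\lambda)=0\text{ for some }
\gamma\in[\gamma_{\min},\gamma_{\max}]\bigr\}.
\]
This is the quantity computed in \cite[Section 5.2]{Y}, where it is denoted
by $\rho(\K(\sigma))$. Write $p_\gamma(\lambda)=\lambda^2-s_\gamma\lambda+\psi$,
so that
\[
s_\gamma=1+\psi-h\gamma=\frac{2-\omega(\tau\gamma-\delta+1)}{1+\omega\delta}.
\]
The root functions and break points of \cite{Y} are
\begin{gather*}
g=\sqrt\psi,\qquad
f_1(\gamma)=\frac{s_\gamma+\sqrt{s_\gamma^2-4\psi}}2,\qquad
f_2(\gamma)=\frac{-s_\gamma+\sqrt{s_\gamma^2-4\psi}}2,\\
\omega_-=w(\gamma_{\min}),\qquad\omega_+=w(\gamma_{\max}),\qquad
\omega_0=4/D,
\end{gather*}
where
\[
w(\gamma)=\frac{4\tau\gamma}{(\tau\gamma-\delta+1)^2+4\delta},\qquad
D=\tau(\gamma_{\min}+\gamma_{\max})-2(\delta-1).
\]
We read $\omega_0=+\infty$ when $D\le0$. The inequality
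$\omega_+\le\omega_0$ in \cite{Y} also needs this convention.

\begin{theorem}[{\cite[Theorem 5.2]{Y}, for fixed $\delta$}]\label{main}
Let $\delta>0$.
\begin{enumerate}
\item[\rm(a)] The minimum of $\rho_\delta$ is
\[
q=\frac{\sqrt{\gamma_{\max}}-\sqrt{\gamma_{\min}}}
{\sqrt{\gamma_{\max}}+\sqrt{\gamma_{\min}}},
\]
and it is attained only at
\[
\tau_\opt=\frac{\delta+1}{\sqrt{\gamma_{\min}\gamma_{\max}}},\qquad
\omega_\opt=\frac{4\sqrt{\gamma_{\min}\gamma_{\max}}}
{(\delta+1)(\gamma_{\min}+\gamma_{\max})
-2(\delta-1)\sqrt{\gamma_{\min}\gamma_{\max}}}.
\]
\item[\rm(b)] If $\tau\le\tau_\opt$, then
$\omega_-\le\omega_+\le\omega_0$ and
\[
\rho_\delta=\begin{cases}
g,&\omega\le\omega_-,\\
f_1(\gamma_{\min}),&\omega_-\le\omega\le\omega_0,\\
f_2(\gamma_{\max}),&\omega\ge\omega_0 .
\end{cases}
\]
\item[\rm(c)] If $\tau\ge\tau_\opt$, then
$\omega_0\le\omega_+\le\omega_-$ and
\[
\rho_\delta=\begin{cases}
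g,&\omega\le\omega_+,\\
f_2(\gamma_{\max}),&\omega\ge\omega_+ .
\end{cases}
\]
\item[\rm(d)] If $A=\eta I$ and $\delta=\sigma/\eta$, then
$\rho(\K(\sigma))=\rho_\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose $R=\rho_\delta<1$. The zeros $\lambda_1,\lambda_2$ of $p_\gamma$
satisfy $|1-\lambda_1|\,|1-\lambda_2|=p_\gamma(1)=h\gamma$. By the triangle
inequality,
\begin{equation}\label{tri}
(1-R)^2\le h\gamma_{\min},\qquad h\gamma_{\max}\le(1+R)^2 .
\end{equation}
Since $\gamma_{\max}/\gamma_{\min}=(1+q)^2/(1-q)^2$, this gives $R\ge q$. If
$R=q$, both inequalities are equalities. The first then forces both zeros of
$p_{\gamma_{\min}}$ to equal $q$, that is,
\begin{equation}\label{eq}
\psi=q^2,\qquad h\gamma_{\min}=(1-q)^2 .
\end{equation}
Conversely, under \eqref{eq}, $s_\gamma$ runs from $2q$ to $-2q$, so every
zero has modulus $q$ and $\rho_\delta=q$. By \eqref{quad} and \eqref{inv},
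the unique solution of \eqref{eq} is
\begin{equation}\label{par}
\omega=\frac{1-q^2}{1+\delta q^2}=\omega_\opt,\qquad
\tau=\frac{1+\delta}{\gamma_{\min}}\,\frac{1-q}{1+q}=\tau_\opt .
\end{equation}

(b), (c) The larger modulus of a zero of $p_\gamma$ is $\sqrt\psi$ if
$s_\gamma^2\le4\psi$, and
$\frac12\bigl(|s_\gamma|+\sqrt{s_\gamma^2-4\psi}\bigr)$ if
$s_\gamma^2\ge4\psi$. It is at least $\sqrt{|\psi|}\ge|\psi|$, and it is
nondecreasing in $|s_\gamma|$. As $s_\gamma$ is affine and decreasing in
$\gamma$, the maximum $\rho_\delta$ is attained at the endpoint with the
larger $|s_\gamma|$. Expansion gives
\begin{align*}
(1+\omega\delta)(s_{\gamma_{\min}}+s_{\gamma_{\max}})&=4-\omega D,\\
(1+\omega\delta)^2(s_\gamma^2-4\psi)
&=\omega\bigl[(\tau\gamma-\delta+1)^2+4\delta\bigr]
\bigl(\omega-w(\gamma)\bigr).
\end{align*}
For $\omega\le\omega_0$ that endpoint is therefore $\gamma_{\min}$, where
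$s_\gamma\ge0$, and $\rho_\delta$ is $g$ or $f_1(\gamma_{\min})$ according as
$\omega\le\omega_-$ or $\omega\ge\omega_-$. For $\omega\ge\omega_0$ it is
$\gamma_{\max}$, where $s_\gamma\le0$, and $\rho_\delta$ is $g$ or
$f_2(\gamma_{\max})$ according as $\omega\le\omega_+$ or
$\omega\ge\omega_+$. Finally,
$4/w(\gamma)=\tau\gamma+(\delta+1)^2/(\tau\gamma)-2(\delta-1)$ yields
\begin{equation}\label{ord}
\Bigl(\frac4{\omega_-}-D,\ \frac4{\omega_+}-D\Bigr)
=\frac{\tau_\opt^2-\tau^2}\tau\,(\gamma_{\max},\ \gamma_{\min}).
\end{equation}
This gives both orderings of the break points, and hence both formulae.

(d) By Lemma \ref{eig}(b), every eigenvalue occurs in the definition of
$\rho_\delta$, and the zeros at both endpoints are eigenvalues.
\end{proof}

\begin{remark}\rm
Parts (b) and (c) cover all $\tau>0$, and so contain the ranges treated in
\cite{Y} for $\delta>1$ and for $\delta\le1$. They also show that the three
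break points coincide at $\tau=\tau_\opt$. For $\delta>1$, \cite{Y} has two
subcases (a)(i) and (a)(ii), distinguished by the order of three numbers
$\hat\omega_-,\hat\omega_+,\hat\omega_0$. The suprema that define them are
$\gamma_1=(\delta-1)/\tau$ and $\gamma_2=(\delta+1)/\tau$, so these numbers
are $1-1/\delta$, $1$ and $2$. Thus only subcase (i) occurs, and it is part
(b). The formula printed under (ii) is what (b) becomes when $\omega_0\ge2$.
\end{remark}

\section{The Convergence Factor for a General Velocity Block}

When $A$ is not scalar, $\delta$ varies with the eigenvalue, and
$\rho_\delta$ cannot in general be replaced by $\rho(\K(\sigma))$ in
Theorem \ref{main}.

\begin{example}\label{ex}\rm
Let $A$ be nonscalar, $B=I$, $Q=(\sigma I+A)^{-1}$ and $\omega=\tau=1$. Then
\[
\K(\sigma)=\begin{pmatrix}0&-Q\\0&0\end{pmatrix},\qquad\text{so}\qquad
\rho(\K(\sigma))=0<q\le\rho_\delta\quad\text{for every }\delta>0 .
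\]
The auxiliary assumptions of \cite{Y} do not exclude this example.
Assumption 5.1 there reads $\sigma\notin\spec(\sigma I+A)$, which is true.
Assumptions 5.2 and 5.3 require a polynomial $\vartheta$ to be nonpositive
on certain ranges of $(\omega,\tau\gamma)$. For $\tau=1$ and
$\gamma\in[\gamma_{\min},\gamma_{\max}]$, these ranges shrink to the point
$(1,\delta+1)$ as $A\to\eta I$. At that point
$\vartheta=-2(\delta+1)(\delta^2+\delta+2)-\delta^2(\delta-1)^2<0$, so the
assumptions hold for $A$ near $\eta I$.
\end{example}

The extreme eigenvalues do determine an optimal worst-case factor. Let
$W(\omega,\tau)$ be the supremum of $\rho(\K(\sigma))$ over all triples
$(A,B,Q)$, of any size, with given
$\eta_{\min},\eta_{\max},\mu_{\min},\mu_{\max}$. Put
$d=\eta_{\max}-\eta_{\min}$ and
\begin{align*}
\tau_-(R)&=\mu_{\max}\,\frac{1-R}{1+R}\,
\bigl(\sigma+\eta_{\min}+d\max\{1,\delta_{\min}R\}\bigr),\\
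\tau_+(R)&=\mu_{\min}\,\frac{1+R}{1-R}\,
\bigl(\sigma+\eta_{\min}-d\,\delta_{\min}R\bigr).
\end{align*}

\begin{theorem}\label{worst}
Let $\sigma>0$, $\gamma_{\min}<\gamma_{\max}$ and $0<R<1$. There are
$\omega\in(0,2)$ and $\tau>0$ with $W(\omega,\tau)\le R$ if and only if
$\tau_-(R)\le\tau_+(R)$. In that case one may take
\[
\omega=\frac{1-R^2}{1+\delta_{\min}R^2}
\qquad\text{and any}\qquad\tau\in[\tau_-(R),\tau_+(R)].
\]
Consequently, $\min W$ is the least $R\in(0,1)$ with $\tau_-(R)=\tau_+(R)$.
\end{theorem}

\begin{proof}
Put $\theta=1/\omega-1$ and
\[
t_a(\lambda)=\lambda(\sigma+a)+\theta(\lambda-1)a,\qquad
G_{a,c}(\lambda)=(\lambda-1)t_a(\lambda)+\tau c\lambda .
\]
Thus $G_{a,c}$ is the quadratic in \eqref{ray}, and its leading coefficient
is positive. By Lemma \ref{root}, its zeros lie in $|\lambda|\le R$ for all
$(a,c)\in[\eta_{\min},\eta_{\max}]\times[1/\mu_{\max},1/\mu_{\min}]$ if and
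only if
\begin{gather}
\theta(1-R^2)\le R^2(1+\delta_{\min}),\label{c1}\\
\mu_{\max}(1-R)\Bigl(\sigma+a-\theta a\frac{1-R}R\Bigr)\le\tau\le
\mu_{\min}(1+R)\Bigl(\sigma+a+\theta a\frac{1+R}R\Bigr)\label{c2}
\end{gather}
for $a=\eta_{\min}$ and $a=\eta_{\max}$. These two values suffice because
\eqref{c2} is affine in $a$. We claim that \eqref{c1}--\eqref{c2} are
equivalent to $W\le R$.

The conditions come from the four corners of the rectangle. For the triple
\begin{equation}\label{dg}
A=\diag(\eta_{\min},\eta_{\min},\eta_{\max},\eta_{\max}),\quad B=I,\quad
Q=\diag(\mu_{\min},\mu_{\max},\mu_{\min},\mu_{\max}),
\end{equation}
the system \eqref{sys} decouples, and the eigenvalues are the zeros of the
four corner quadratics. So the conditions are necessary.

Now assume them. Then $\psi\le R^2$ for all
$\delta\in[\delta_{\min},\delta_{\max}]$, and $G_{a,c}(\lambda)>0$ on the
rectangle whenever $\lambda$ is real and $|\lambda|>R$. Suppose some triple
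has an eigenvalue $\lambda$ with $|\lambda|>R$. By \eqref{ray},
$G_{a,c}(\lambda)=0$ for some $a\in[\eta_{\min},\eta_{\max}]$ and
$c\in[0,1/\mu_{\min}]$. A nonreal $\lambda$ would give
$|\lambda|^2=\psi\le R^2$, and $\lambda<-R$ would give
$0=G_{a,c}(\lambda)\ge G_{a,1/\mu_{\min}}(\lambda)>0$. Hence $\lambda>R$.

The eigenvalues of $T$ are then the positive numbers
$t_a(\lambda)=(\sigma+a/\omega)(\lambda-\psi)$, $a\in\spec(A)$. In particular,
$y\ne0$ in \eqref{sys}. We eliminate $x$, as is usual for saddle point
problems with a definite block (compare \cite{BMPP}). Choosing
$a\in\spec(A)$ to maximize $t_a(\lambda)$, and using
$\|By\|^2\ge y^*Qy/\mu_{\max}$, we get
\[
0=(\lambda-1)\,y^*Qy+\lambda\tau\,(By)^*T^{-1}By
\ge\frac{y^*Qy}{t_a(\lambda)}\,G_{a,1/\mu_{\max}}(\lambda)>0 .
\]
This contradiction proves the claim.

Increasing $\theta$ relaxes both sides of \eqref{c2}. We may therefore take
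equality in \eqref{c1}, which gives the stated $\omega$. Since
$\sigma=\delta_{\min}\eta_{\max}$, condition \eqref{c2} becomes
\[
\mu_{\max}\frac{1-R}{1+R}\bigl(\sigma+a+\delta_{\min}R(\eta_{\max}-a)\bigr)
\le\tau\le
\mu_{\min}\frac{1+R}{1-R}\bigl(\sigma+a-\delta_{\min}R(\eta_{\max}-a)\bigr).
\]
For the two values of $a$ together, this is
$\tau_-(R)\le\tau\le\tau_+(R)$. The last assertion follows by continuity,
since $\tau_-(0)>\tau_+(0)$, while $\tau_-\to0$ and $\tau_+\to\infty$ as
$R\to1$.
\end{proof}

\begin{remark}\rm
If $0<\delta_{\min}q\le1$, the parameters of Theorem \ref{main} with
$\delta=\delta_{\min}$ guarantee $\rho(\K(\sigma))\le q$ for every triple.
Indeed, by \eqref{par}, $\omega_\opt$ is the $\omega$ of Theorem \ref{worst}
for $R=q$, and
\[
\tau_-(q)=\tau_\opt
=\mu_{\min}\frac{1+q}{1-q}(\sigma+\eta_{\min}-d\,\delta_{\min})\le\tau_+(q).
\]
Without such a restriction, $q$ may be unattainable. Take $\sigma=6$,
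$\eta_{\min}=\mu_{\min}=1$, $\eta_{\max}=2$ and $\mu_{\max}=50$. Then
$q=9/11$ and $\tau_-(q)=520/11>500/11=\tau_+(q)$. So the triple \eqref{dg}
has $\rho(\K(\sigma))>q$ for all $0<\omega<2$ and $\tau>0$.
\end{remark}

\section{Concluding Remarks}

After the substitution \eqref{quad}, the three convergence domains of the
DABSOR method follow from one sign check. For fixed $\delta$, the optimum
follows from \eqref{tri} and the order of the break points from
\eqref{ord}. The resulting factor $q$ is the true optimum when $A$ is a
multiple of the identity. For other $A$ the true optimum can lie on either
side of $q$, and Theorem \ref{worst} gives the best guarantee available from
the extreme eigenvalues when $\sigma>0$. The optimal parameters for an
individual triple with nonscalar $A$ are not determined here.

\begin{thebibliography}{9}

\bibitem{ASS} Y. Arjevani, S. Shalev-Shwartz and O. Shamir,
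On lower and upper bounds for smooth and strongly convex optimization
problems, arXiv:1503.06833, 2015.

\bibitem{BPW} Z.-Z. Bai, B.N. Parlett and Z.-Q. Wang,
On generalized successive overrelaxation methods for augmented linear
systems, \emph{Numer. Math.}, 102 (2005), 1--38.

\bibitem{BY} Z.-Z. Bai and X. Yang,
Continuous-time accelerated block successive overrelaxation methods for
time-dependent Stokes equations, \emph{J. Comput. Appl. Math.}, 236 (2012),
3265--3285.

\bibitem{BMPP} L. Bergamaschi, A. Mart\'inez, J. Pearson and A. Potschka,
Spectral analysis of block preconditioners for double saddle-point linear
systems with application to PDE-constrained optimization,
arXiv:2405.14605, 2024.

\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut,
Provable non-accelerations of the heavy-ball method, arXiv:2307.11291, 2023.

\bibitem{JV} J. Janssen and S. Vandewalle,
Multigrid waveform relaxation on spatial finite element meshes: the
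discrete-time case, \emph{SIAM J. Sci. Comput.}, 17 (1996), 133--155.

\bibitem{MRJ} H. Mohammadi, M. Razaviyayn and M.R. Jovanovi\'c,
Tradeoffs between convergence rate and noise amplification for
momentum-based accelerated optimization algorithms, arXiv:2209.11920, 2022.

\bibitem{P} B.T. Polyak,
Some methods of speeding up the convergence of iteration methods,
\emph{USSR Comput. Math. Math. Phys.}, 4(5) (1964), 1--17.

\bibitem{Y} X. Yang,
Discrete-time accelerated block successive overrelaxation methods for
time-dependent Stokes equations, arXiv:1511.01216, 2015.

\end{thebibliography}

\end{document}
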